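# Efficiency Limits of Simultaneous Second-Price Auctions for Partner Selection under Rival Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helper in a cooperative wireless network can sell its subcarriers in simultaneous second-price auctions. Such auctions can have arbitrarily inefficient equilibria, which are usually excluded by restricting the bids. We show that uncertainty about who is bidding can replace that restriction. Suppose that users have independent types and that each is active with probability at most $p<1$. For fractionally subadditive (XOS) valuations, the worst-case equilibrium efficiency is exactly $1-kp(1-p)^{k-1}$, where $k=\lfloor 1/p\rfloor$. This exceeds $1/2$ when $p<1/2$ and tends to $1-1/e$ as $p\to0$. For subadditive valuations, it is exactly $1/\lceil 2/(1-p)\rceil$ over equilibria in which positive bids do not tie, and hence exactly $1/3$ for all $0<p\le1/3$. If ties are admitted, at least two thirds of the subadditive guarantee remains. The matching examples are exact pure-strategy equilibria.

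## I. Introduction

Cooperative diversity lets a user with a poor uplink borrow the resources of a better-placed neighbor. Mukherjee and Kwon [1] proposed selling these resources by second-price auctions. Only users in outage bid, so nobody knows how many competitors are present. They call this *rival uncertainty*. They observe that truthful bidding is an efficient equilibrium for one object, and they extend the scheme to bundles of subcarriers with additive values. They leave open the equilibria of more general multiple-object auctions.

Values cease to be additive once a user has a rate target or a power constraint. Truthful bidding is then unavailable, and the question is how much efficiency survives.

The standard answers restrict the bids. If users do not overbid, every Bayes–Nash equilibrium obtains $1/2$ of the optimal welfare for XOS valuations [2], and $1/4$ for subadditive valuations [4], improving on [3]. A no-underbidding condition on sets gives $1/2$ for monotone valuations, and the two conditions together give $2/3$ for XOS valuations [5]. With unrestricted bids there is no guarantee even for one object.

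Random participation has been used to prove efficiency in large markets [6], [7]. The closest work is that of Feldman *et al.* [7], where each bidder independently fails to arrive, and efficiency tends to one as the population and the supply of every good grow. Participation probabilities have also been used to parametrize the inefficiency of congestion games [8]. Here each object has a single copy and the network has any size.

This paper makes three contributions.

- For XOS valuations, we determine the worst-case efficiency for every activity probability $p\in(0,1)$, with no restriction on bids.
- For subadditive valuations, we do the same over tie-free equilibria. With ties, our bounds differ by a factor of $3/2$, which we have not closed.
- We show that no amount of rival uncertainty guarantees more than $1-1/e$, even for submodular valuations. Thus the single-object efficiency in [1] cannot be recovered.

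Sections II and III give the model and background. Sections IV and V treat the two valuation classes. Section VI contains the submodular example, Section VII evaluates the bounds, and Section VIII concludes.

*Notation:* Sets are in script, $x^+=\max(x,0)$, and $\mathbf 1\{\cdot\}$ is an indicator.

## II. COOPERATIVE SYSTEM MODEL

There are $N$ users and a finite set $\mathcal K$ of objects, such as subcarriers or fixed bundles offered by one or more helpers. Fix $p\in(0,1)$. We assume the following.

- **(A1)** Types are private and independent across users. A type specifies whether the user is *active*, and a monotone valuation $v_i$ on subsets of $\mathcal K$ with $v_i(\emptyset)=0$.
- **(A2)** Each user is active with probability at most $p$. An inactive user has zero valuation and wins nothing. Its bids are recorded as zero.
- **(A3)** Each active user places any nonnegative bid on each object. The highest active bidder wins and pays the highest rival bid, or zero if there is none. Ties are broken uniformly at random.
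- **(A4)** Users maximize expected value minus payments. Values and equilibrium bids have finite means.

For example, suppose that a user is active when its Rayleigh link of mean SNR $\Gamma$ cannot support rate $D$. Then $p=1-\exp(-(2^D-1)/\Gamma)$, the outage probability in [1].

### A. XOS Valuations

A valuation is *XOS* if it is a maximum of nonnegative additive functions. Equivalently, each set $\mathcal S$ has *supporting values* $a_j\ge0$, $j\in\mathcal S$, such that
$$\sum_{j\in\mathcal S}a_j=v(\mathcal S),\qquad \sum_{j\in\mathcal S\cap\mathcal T}a_j\le v(\mathcal T)\quad\text{for all }\mathcal T .$$
This class is closed under sums and maxima and contains the monotone submodular valuations. It also contains the water-filling rate capped at a shortfall $q$,
$$v(\mathcal S)=\min\Big\{q,\ \max_{\sum_j P_j\le P_T}\sum_{j\in\mathcal S}\log_2(1+P_j\gamma_j)\Big\}.$$
To obtain supporting values, scale the optimal subcarrier rates for $\mathcal S$ so that they sum to $v(\mathcal S)$.

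### B. Subadditive Valuations

A valuation is *subadditive* if $v(\mathcal S\cup\mathcal T)\le v(\mathcal S)+v(\mathcal T)$. This larger class permits some complementarity. An example is one reward for receiving any help plus an equal reward for reaching a target rate.

## III. AUCTION-THEORETIC BACKGROUND

### A. Equilibria and Efficiency

An *equilibrium* is a possibly mixed Bayes–Nash equilibrium. It is *tie-free* if, almost surely, no two users place the same positive bid on the same object. The *price* $y_j$ faced by a user is the highest rival bid on object $j$.

Let $\mathrm{SW}$ be the expected equilibrium welfare and $\mathrm{OPT}$ the expected welfare of the best allocation among the active users. The *efficiency* is $\mathrm{SW}/\mathrm{OPT}$. Let $U$ be the total expected payoff and $\mathrm{Rev}_j$ the expected revenue from $j$. Then
$$\mathrm{SW}=U+\sum_j\mathrm{Rev}_j. \tag{1}$$
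Since zero bids cost nothing, $U\ge0$.

We use the sampling device of [2]. User $i$ draws an independent copy of its rivals' types, combines it with its own type, and computes its share $\mathcal S_i$ of an optimal allocation. Inactive users have empty shares. The pair $(v_i,\mathcal S_i)$ has the same law as in the true optimum and is independent of the rivals' bids. In particular,
$$\sum_iE[v_i(\mathcal S_i)]=\mathrm{OPT},\qquad \sum_i\Pr(j\in\mathcal S_i)\le1. \tag{2}$$

### B. The Probability of a Lone Bidder

Define
$$k=\lfloor1/p\rfloor,\qquad \kappa(p)=kp(1-p)^{k-1}.$$
Note that $\kappa(p)=p$ for $p\ge1/2$.

***Proposition 1:*** Among finitely many independent events, each of probability at most $p$, exactly one occurs with probability at most $\kappa(p)$.

*Proof:* The probability in question is affine in each event's probability, so it is maximized when each equals $0$ or $p$. It then equals $np(1-p)^{n-1}$ for some $n$. For $n\geq1$, the ratio of the terms for $n+1$ and $n$ is $(n+1)(1-p)/n$. This is at least one exactly when $n+1\le1/p$. ∎

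## IV. PARTNER SELECTION WITH XOS VALUES

### A. Efficiency Guarantee

***Theorem 1:*** Under (A1)–(A4) with XOS valuations, every equilibrium satisfies $\mathrm{SW}\ge(1-\kappa(p))\,\mathrm{OPT}$.

*Proof:* Let $N_j(t)$ be the number of equilibrium bids on $j$ that exceed $t\ge0$. User $i$ can bid supporting values $a_j$ on $\mathcal S_i$ and zero elsewhere. This earns at least $\sum_{j\in\mathcal S_i}(a_j-y_j)^+$. For fixed $a$,
$$E[(a-y_j)^+]=\int_0^a\Pr(y_j\le t)\,dt\ge\int_0^a\Pr(N_j(t)=0)\,dt .$$
Let $A_j$ be the supporting value of $j$ for its owner in the optimum, or zero if it has no owner. Then $\sum_jE[A_j]=\mathrm{OPT}$. Summing the equilibrium conditions gives
$$U\ge\sum_jE\int_0^{A_j}\Pr(N_j(t)=0)\,dt .$$
Also $\mathrm{Rev}_j=\int_0^\infty\Pr(N_j(t)\ge2)\,dt$. By (1),
$$\mathrm{SW}\ge\sum_jE\int_0^{A_j}\big[1-\Pr(N_j(t)=1)\big]\,dt .$$
Proposition 1 completes the proof. ∎

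### B. A Matching Example

***Theorem 2:*** For every $p\in(0,1)$ and $\epsilon>0$, some instance of (A1)–(A4) with XOS valuations has a pure equilibrium of efficiency at most $1-\kappa(p)+\epsilon$.

*Proof:* Each user will be active with probability exactly $p$.

If $p>1/2$, take one object and two users with values $1$ and $\delta<1$, who bid $\delta/2$ and $2$, respectively. This is an equilibrium with $\mathrm{SW}=p(1-p)+p\delta$ and $\mathrm{OPT}\ge p$. Let $\delta\to0$.

Now let $p\le1/2$. Then $k\ge2$ and $\frac12\le\frac{1-p}{kp}<1$. Choose a small $\eta>0$ such that
$$\theta=\frac{1-p+\eta}{k(p-\eta)}+2\eta$$
satisfies $\frac12+2\eta\le\theta<1$. Fix an integer $M$ and take $N$ sufficiently large.

*Objects and bids.* The objects are the $K=N!$ orderings of the users. The first $k$ positions of an ordering are its *front*, the next $M$ its *middle*, and the rest its *back*. An active user bids $1+\eta/t$ in front position $t$, zero in the middle, and $\eta$ at the back. Pair each ordering with the one obtained by reversing its front.

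*Valuations.* Define $f_i$ as a sum over the pairs that have $i$ in front. One object of a pair is worth $i$'s bid on it, and both together are worth $2\theta$. Since $1+\eta\le2\theta\le2$, the function $f_i$ is XOS.

For a set of users $\mathcal A\ni i$ with $|\mathcal A|\ge(p-\eta)N$, let $\mathcal O_i(\mathcal A)$ be the set of orderings whose earliest middle member from $\mathcal A$ is $i$. Give user $i$ the XOS valuation
$$v_i(\mathcal S)=\eta\,\big|\{j\in\mathcal S: i\text{ is at the back of }j\}\big|+\max\Big\{f_i(\mathcal S),\ \max_{\mathcal A}|\mathcal S\cap\mathcal O_i(\mathcal A)|\Big\}.$$

We check that the bids form an equilibrium. The objects with $i$ at the back enter $v_i$ additively and receive truthful bids, so we omit them. Let $\mathcal B$ be the set of active rivals of $i$, and $b=|\mathcal B|$. Call $\mathcal B$ *typical* if $b\ge(p-\eta)N$.

*Front objects.* Let $u(\mathcal B)=\max_{\mathcal S}\big[f_i(\mathcal S)-\sum_{j\in\mathcal S}y_j\big]$. The prescribed bids attain this maximum pair by pair:

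- If no rival in the front is active, both objects have the same price $y\le\eta$. User $i$ wins both. This is optimal because $2\theta-2y\ge1+\eta-y>0$.
- Otherwise both prices exceed $1$, so buying both is unprofitable. User $i$ precedes all active front rivals in at most one of the two orderings. It wins that object, and this is the only object in the pair worth more than its price.

Consequently,
$$u(\mathcal B)\ge(\theta-\eta)\,x(\mathcal B),\qquad x(\mathcal B)=K\binom{N-1-b}{k-1}\Big/\binom Nk , \tag{3}$$
where $x(\mathcal B)$ counts the objects whose front contains $i$ and avoids $\mathcal B$.

*Middle objects.* Given the front, membership in $\mathcal O_i(\mathcal A)$ requires $i$ to come first among at least $|\mathcal A|-k$ users. Hence the number of objects in $\mathcal O_i(\mathcal A)$ whose front avoids $\mathcal B$ is at most
$$\frac{K\binom{N-1-b}{k}}{\binom Nk(|\mathcal A|-k)}\le x(\mathcal B)\,\frac{N-b}{k\,((p-\eta)N-k)} . \tag{4}$$
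For typical $\mathcal B$ and large $N$, this is at most $u(\mathcal B)$, by (3) and the choice of $\theta$.

For any nonempty $\mathcal B$, an object of $\mathcal O_i(\mathcal A)$ has price zero only if $i$ and all of $\mathcal B$ lie in its middle. This requires $b<M$, and it holds for at most $KM^2/N^2$ objects. For $b<M$ we have $x(\mathcal B)=(1-o(1))Kk/N$. So the number of such objects is also at most $u(\mathcal B)$.

*Deviations.* If $\mathcal B=\emptyset$, user $i$ already wins everything for free. Otherwise, fix a deviation and let $\mathcal Z$ be the set of middle objects that it wins at price $\eta$. A middle object costs $0$, $\eta$, or more than $1$. By the two counts above, the deviation earns at most $u(\mathcal B)-\eta|\mathcal Z|$ if $\mathcal B$ is typical, and at most $u(\mathcal B)+|\mathcal Z|$ if not. Its expected gain is therefore at most
$$\sum_j\big[\Pr(j\in\mathcal Z,\ \mathcal B\text{ not typical})-\eta\Pr(j\in\mathcal Z,\ \mathcal B\text{ typical})\big], \tag{5}$$
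where the sum is over middle objects.

Let $\epsilon_N$ be the probability that $\mathcal B$ is not typical. It decays exponentially in $N$ by Hoeffding's inequality. A term of (5) vanishes if the bid on $j$ is below $\eta$. Otherwise its first probability is at most $\epsilon_N$. Its second is at least $((1-p)^k-\epsilon_N)/N$, because a typical $\mathcal B$ has a member at the back and a tie is won with probability at least $1/N$. Thus every term is nonpositive for large $N$, and the bids form an equilibrium.

*Welfare.* With probability $1-o(1)$, at least $(p-\eta)N$ users are active, and then no object is won from the middle. An object contributes $\theta$ if exactly one front user is active, at most $1+\eta$ if several are, and $\eta$ if none is. Welfare never exceeds $2K$. Therefore
$$\mathrm{SW}/K\le\theta\kappa(p)+1-(1-p)^k-\kappa(p)+\eta+o(1).$$
If $\mathcal A$ is the active set, the sets $\mathcal O_i(\mathcal A)$ are disjoint and cover every object with an active middle user. Hence $\mathrm{OPT}/K\ge1-(1-p)^M-o(1)$. Let $N\to\infty$, then $M\to\infty$ and $\eta\to0$. Since $\theta\kappa(p)\to(1-p)^k$, the result follows. ∎

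## V. PARTNER SELECTION WITH SUBADDITIVE VALUES

Throughout this section,
$$R=\Big\lceil\frac2{1-p}\Big\rceil\ge3,\qquad d=R-1,\qquad \bar p=\frac{R-2}{R}=\frac{d-1}{d+1}\ge p .$$

### A. Efficiency Guarantee

Feldman *et al.* [4] let a user bid an independent sample of the prices. Exchanging the sample with the actual prices yields two winning sets that cover the user's target. Without a no-overbidding assumption, we must charge the deviation's payments to the revenue, which can be far below the highest bids. We therefore couple $R$ copies of the auction and bid the minimum of $R-1$ dependent samples. The payments are controlled by the following inequality.

***Proposition 2:*** Each of finitely many rivals owns $d$ cards. All cards are totally ordered and have nonnegative weights $w(e)$ that are nondecreasing in that order. Independently, each rival deals its cards uniformly at random, one to each of piles $1,\dots,d$. It then withdraws a uniformly chosen card of its own, which it puts on pile $0$ with probability $\bar p$ and otherwise discards.

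Let $a(e)$ be the probability that $e$ is the highest card in pile $0$ and every other pile contains a higher card. Let $r(e)$ be the probability that $e$ is the second-highest card in pile $0$. Then
$$\sum_ew(e)a(e)\le\sum_ew(e)r(e).$$

*Proof:* See the Appendix. ∎

***Theorem 3:*** Under (A1)–(A4) with subadditive valuations, every tie-free equilibrium satisfies $\mathrm{SW}\ge\mathrm{OPT}/R$. Every equilibrium satisfies $\mathrm{SW}\ge2\,\mathrm{OPT}/(3R)$.

*Proof:* Put $\lambda=1$ if the equilibrium is tie-free and $\lambda=3/2$ otherwise. We show that an active user with valuation $v$ has, for every set $\mathcal S$, an equilibrium payoff of at least
$$\frac{v(\mathcal S)}R-\lambda\sum_{j\in\mathcal S}\mathrm{Rev}_j . \tag{6}$$
Taking $\mathcal S=\mathcal S_i$ and using (2) then gives $U+\lambda\sum_j\mathrm{Rev}_j\ge\mathrm{OPT}/R$. The theorem follows from (1) and $U\ge0$.

*Coupling.* The bid vector of rival $l$ is zero with probability at least $1-\bar p$. Its law can thus be written as $(1-\bar p)\delta_0+\bar p\,\nu_l$, where $\delta_0$ is the point mass at zero.

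Create $R$ copies of the auction. Independently for each rival, place an independent draw from $\nu_l$ in each copy, and hide a uniformly chosen pair of these draws. Let $y_j^t$ be the largest visible bid on $j$ in copy $t$, or zero if there is none. Each copy has the equilibrium price distribution.

The *sample* for copy $t$ consists of the visible draws in the other $d$ copies, with one addition. For each rival that is visible in $t$, we include one of its two hidden draws, chosen uniformly. Each rival is then missing from exactly one uniformly distributed copy in the sample, whether or not it is visible in $t$. Hence the sample is independent of the visible bids in $t$.

For $t'\ne t$, let $z_j^{t,t'}$ be the largest bid on $j$ in copy $t'$ of this sample, or zero if there is none. Then $z_j^{t,t'}\ge y_j^{t'}$.

*Value.* Draw independent uniform marks $\xi_j^t$ and, comparing pairs lexicographically, define
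$$\mathcal T_t=\{j\in\mathcal S:\ (y_j^t,\xi_j^t)<(z_j^{t,t'},\xi_j^{t'})\text{ for all }t'\ne t\}.$$
Each $j\in\mathcal S$ belongs to $\mathcal T_t$ for the copy that minimizes $(y_j^t,\xi_j^t)$. Subadditivity and symmetry give $E[v(\mathcal T_t)]\ge v(\mathcal S)/R$.

Regard copy $t$ as the real auction. The user can generate the sample and the marks on its own. Put $\beta_j=\min_{t'\ne t}z_j^{t,t'}$. On $j\in\mathcal S$, it bids $\beta_j+\delta$ if $\xi_j^t$ is below the marks of all copies attaining this minimum, and $(\beta_j-\delta)^+$ otherwise. It bids zero outside $\mathcal S$.

For each realization and all sufficiently small $\delta>0$, it wins $\mathcal T_t$ and possibly some objects of price zero. The prices are integrable. Fatou's lemma therefore shows that the equilibrium payoff is at least
$$E[v(\mathcal T_t)]-\sum_{j\in\mathcal S}E\big[y_j^t\,\mathbf 1\{j\in\mathcal T_t\}\big]. \tag{7}$$

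*Payments.* Fix $j$ and regard draws as cards, weighted by their bids on $j$. Order equal weights by auxiliary independent uniform labels. The visible draws of copy $t$ form pile $0$, and the sample forms piles $1,\dots,d$. Their joint law is obtained by giving each rival $d$ independent cards and dealing as in Proposition 2.

Let $F$ be the event that pile $0$ is nonempty and every other pile has a card above all of pile $0$. Conditioning on each rival's set of cards and applying Proposition 2 gives
$$E[y_j^t\,\mathbf 1\{F\}]\le E[\text{second-highest rival bid on }j]\le\mathrm{Rev}_j .$$

Now condition on the weights and the piles, and suppose that $y_j^t>0$. The events $F$ and $\{j\in\mathcal T_t\}$ agree unless $y_j^t=\beta_j$. In that case, let $\tau\ge1$ sample piles attain $\beta_j$. Then $j\in\mathcal T_t$ has probability $1/(\tau+1)\le1/2$. There are two possibilities.

- Pile $0$ has only one card of weight $\beta_j$. Choose one card of this weight from each of the $\tau$ piles. The event $F$ occurs if the card in pile $0$ has the smallest of these $\tau+1$ labels, so $F$ has probability at least $1/(\tau+1)$.
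- Two rivals tie at $y_j^t$. Then the second-highest rival bid equals $y_j^t$, so this case contributes at most $\mathrm{Rev}_j/2$ to the expected payment. It has probability zero in a tie-free equilibrium.

Thus $E[y_j^t\mathbf 1\{j\in\mathcal T_t\}]\le\lambda\mathrm{Rev}_j$. Substituting in (7) proves (6). ∎

### B. A Matching Example

***Theorem 4:*** For every $p\in(0,1)$ and $\epsilon>0$, some instance of (A1)–(A4) with subadditive valuations has a pure tie-free equilibrium of efficiency at most $1/R+\epsilon$.

*Proof:* Take large integers $n$ and $Q$, and put $s=4Rd/Q$ and $\delta=s/Q$. We assume $Q>8d$, so that $\delta<s<2s<R$.

The objects are the cells of a grid, together with one extra object. The grid has $n$ blocks of $d$ rows each, and $n$ groups of $Q$ columns each. There are $2n+1$ users, each active with probability $p$. Unspecified bids are zero.

- Each group has a *column user*. Its type selects a uniform column of the group, which is *claimed* if the user is active. It has additive value $2s$ for each cell of that column and bids truthfully.
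- Each block has a *row user*. Its type selects a uniform row $\mathcal C$ of the block. Let $\mathcal H$ be the rest of the block. The user bids $s$ on $\mathcal C$ and $R$ on $\mathcal H$. With $c=3dns$, its valuation is the subadditive function
$$v(\mathcal T)=c\,\mathbf 1\{\mathcal T\ne\emptyset\}+c\,\mathbf 1\{\mathcal T\supseteq\mathcal H\}+\delta\,|\mathcal T\cap\mathcal C| .$$
- The *main user* bids $\delta$ on every object.

These bids are tie-free.

The main user has a set-cover valuation, a standard source of subadditive examples [3]. Call a block *heavy* for a set if the set meets at least two of its rows. Call a set *basic* if it is disjoint from some column and has fewer than $2n/d$ heavy blocks. Subsets of basic sets are basic. Let $v_0(\mathcal T)$ be the least number of basic sets covering $\mathcal T$, capped at $R$. This valuation is monotone and subadditive.

*Welfare.* Given $d$ basic sets, some block is heavy for at most one of them. Some $d-1$ of the sets therefore meet at most one row of that block each. They leave an entire row to the remaining set, which misses a column. So $d$ basic sets cannot cover the grid. Hence $v_0(\mathcal K)=R$ and $\mathrm{OPT}\ge pR$.

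When active, the main user wins at price zero a set $\mathcal T_0$. It consists of the extra object and all cells in unclaimed columns whose row user is inactive. Since $1-p<2/d$, the set $\mathcal T_0$ is basic with probability tending to one as $n\to\infty$, uniformly in $Q$. The other users' values total at most $9dn^2s$. Letting $Q\to\infty$ and then $n\to\infty$ gives $\mathrm{SW}\to p$.

*Row and column users.* Truthful bidding is optimal for the additive column users. A row user faces price $2s$ in claimed columns and at most $\delta$ elsewhere in its block. The total price of $\mathcal H$ is thus at most $d(2sn+\delta nQ)=c$. Buying $\mathcal H$ and the unclaimed cells of $\mathcal C$ is always optimal, and the prescribed bids do so.

*The main user.* This user faces prices $0$, $s$, $2s$ and $R$. Fix a deviation. Let $\mathcal D$ be the cells on which it bids at least $2s$, and let $\mathcal Z$ be the cells it wins at price $s$. We claim that its payoff is at most
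$$v_0(\mathcal T_0)+R\,\mathbf 1\{\mathcal D\text{ meets a claimed column}\}-\tfrac s2|\mathcal Z| . \tag{8}$$
Since $v_0\le R$, this holds if the indicator is one or if an object of price $R$ is won. It also holds if $\mathcal Z$ meets every column, because then $\frac s2|\mathcal Z|\ge snQ/2\ge R$.

In the remaining case, the user wins a subset of $\mathcal T_0\cup\mathcal Z$, and $\mathcal Z$ misses some column. Fix such a column, choosing a claimed one if any exists. Take a minimum cover of the nonempty set $\mathcal T_0$ by basic subsets of $\mathcal T_0$. We may assume that its first set misses the fixed column. This is automatic if that column is claimed. If no column is claimed, then $\mathcal T_0$ is invariant under column permutations, and we permute the cover.

The set $\mathcal Z$ meets at most one row per block, and only in blocks that $\mathcal T_0$ does not meet. Adding $\mathcal Z$ to the first set therefore keeps it basic. Thus $v_0(\mathcal T_0\cup\mathcal Z)=v_0(\mathcal T_0)$, which proves (8).

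Each cell of $\mathcal D$ lies in a claimed column with probability $p/Q$. It lies in $\mathcal Z$ with probability $(p/d)(1-p/Q)\ge p/(2d)$. By (8), the expected gain from deviating is at most
$$|\mathcal D|\,p\Big(\frac RQ-\frac s{4d}\Big)=0 .$$
The bids are therefore an equilibrium. ∎

## VI. DISCUSSION

### A. Multiple Helpers

A user that can reach several helpers may regard some of their objects as interchangeable. Such substitution alone prevents full efficiency. The next example adapts the grid used by Christodoulou *et al.* [9] for first-price auctions.

***Proposition 3:*** For every $p\in(0,1)$ and $\epsilon>0$, some instance of (A1)–(A4) with submodular valuations has an equilibrium of efficiency at most $1-1/e+\epsilon$.

*Proof:* Let $N=\lceil L/p\rceil$ users each be active with probability $p$, and let $\mathcal K=\{1,\dots,L\}^N$. User $i$ values a set by the number of lines parallel to axis $i$ that it meets. This valuation is submodular.

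An active user $i$ chooses $a$ uniformly, bids $1$ on the hyperplane $x_i=a$, and bids zero elsewhere. On each of its lines, all objects have the same price $y\in\{0,1\}$. It earns $1-y$ from that line, which is the maximum possible. So this is an equilibrium.

Welfare equals the number of objects receiving a positive bid, whose mean is $L^N(1-(1-p/L)^N)$. Alternatively, up to $L$ active users can receive distinct residue classes of $\sum_ix_i$ modulo $L$, each worth $L^{N-1}$. Hence $\mathrm{OPT}\ge(1-o(1))L^N$ as $L\to\infty$, and the claim follows. ∎

With Theorem 1, this shows that the worst-case submodular efficiency tends to $1-1/e$ as $p\to0$.

### B. Scope

The guarantees apply to whatever equilibria exist, and we do not prove existence in general. The examples are worst cases within their valuation classes and need not arise from Rayleigh fading. We do not know whether ties can push subadditive efficiency below $1/R$.

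## VII. NUMERICAL RESULTS

Table I evaluates the formulas. Its last column corresponds to the outage rate in the multi-stage experiment of [1].

**TABLE I. Worst-case efficiency with unrestricted bids**

| $p$ | $\to0$ | $0.1$ | $1/3$ | $0.4$ | $0.5$ | $0.7$ |
|---|---|---|---|---|---|---|
| XOS (tight) | 0.632 | 0.613 | 0.556 | 0.520 | 0.500 | 0.300 |
| Subadditive, tie-free (tight) | 1/3 | 1/3 | 1/3 | 1/4 | 1/4 | 1/7 |
| Subadditive, ties allowed (guarantee) | 2/9 | 2/9 | 2/9 | 1/6 | 1/6 | 2/21 |

At $p=1/2$, the first two rows equal the constants obtained under no-overbidding in [2], [4]. They exceed those constants for $p<1/2$ and $p\le1/3$, respectively. The assumptions differ: those results allow certain participation, while ours allow arbitrary bids.

## VIII. Conclusion

When types are independent, random participation protects simultaneous second-price auctions from arbitrarily inefficient equilibria for subadditive bidders. We determined the extent of this protection exactly for XOS valuations, and for tie-free equilibria with subadditive valuations. As activity becomes rare, the respective guarantees approach $1-1/e$ and $1/3$, and neither can be improved.

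## Appendix: Proof of Proposition 2

The weights are a nonnegative combination of indicators of top segments of the order. It therefore suffices to show that $\sum_e(a(e)-r(e))\le0$ over every top segment.

Put $g=\bar p/d$, so that $g\le1/6$. Fix a card $e$. For each rival $l$ other than its owner, let $c_l$ be the number of $l$'s cards above $e$, and set
$$q_l=gc_l,\qquad o_l=\frac{q_l}{1-q_l},\qquad P=\prod_l(1-q_l),\qquad \sigma=\sum_lo_l .$$
The card $e$ is highest in pile $0$ with probability $gP$, and
$$r(e)=gP\sigma. \tag{9}$$

Condition on $e$ being highest in pile $0$. The rivals remain independent. Say that a rival *covers* a pile if it has a card above $e$ there. Let $Z_l\in\{c_l-1,c_l\}$ be the number of piles covered by $l$. Given $Z_l$, these piles form a uniform subset of $\{1,\dots,d\}$. So $l$ covers a given pile with probability
$$h_l=\frac{E[Z_l]}d=\frac{c_l(1-c_l/d)+(c_l-1)(c_l/d)(1-\bar p)}{d(1-q_l)}=o_l\,\frac{d+2-c_l}{d}, \tag{10}$$
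where we used $d-1=\bar p(d+1)$. If $c_l\ne1$, then $h_l\le o_l$. If $c_l=1$, then $h_l=(1+1/d)o_l\le\frac32o_l\le0.3$.

Since $Z_l$ is supported on two consecutive integers, it has the least variance among integer variables with its mean. Comparison with a binomial variable gives $E[Z_l(Z_l-1)]\le d(d-1)h_l^2$. Thus $l$ covers two given piles with probability at most $h_l^2$, and it covers neither with probability at most $(1-h_l)^2$.

Put $h=1-\prod_l(1-h_l)$. The rivals other than $e$'s owner together cover a given pile with probability $h$. They cover two given piles with probability at most $1-2(1-h)+(1-h)^2=h^2$.

Call $e$ *last* if it is its owner's lowest card. The owner leaves one pile uncovered if $e$ is last, and at least two otherwise. Hence
$$a(e)\le gPh\quad\text{if $e$ is last},\qquad a(e)\le gPh^2\quad\text{otherwise}. \tag{11}$$
Let $e^*$ be the highest of the last cards.

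*Case 1: $e$ is not last.* Include the rivals in the definition of $h$ one at a time. If the current value is $1-z$, including $l$ increases its square by
$$h_l\,z\,\big(2-z(2-h_l)\big)\le\frac{h_l}{2-h_l}\le o_l .$$
The final inequality uses $h_l\le1$ and the bounds following (10). Therefore $h^2\le\sigma$, and $a(e)\le r(e)$ by (9) and (11).

*Case 2: $e$ is last and $e\ne e^*$.* The owner of $e^*$ has $c_l=d$ and $o_l=(d-1)/2$. If $d\ge3$, then $h\le1\le\sigma$. If $d=2$, that rival has $h_l=o_l=1/2$, so
$$h\le\tfrac12+\tfrac12\cdot\tfrac32\big(\sigma-\tfrac12\big)\le\sigma .$$
Again $a(e)\le r(e)$.

*Case 3: $e=e^*$.* If $\sigma=0$, then $a(e^*)=0$ and the proof is complete. Suppose that $\sigma>0$. We show that
$$a(e^*)-r(e^*)\le gP(h-\sigma)\le g^2. \tag{12}$$

For $d\ge3$, (10) gives $h-\sigma\le\sigma/d$. The quantity $P\sigma$ is the probability that exactly one of several independent events of probabilities $q_l\le\bar p$ occurs. Since $\bar p\ge1/2$, Proposition 1 gives $P\sigma\le\bar p$. Thus $P(h-\sigma)\le g$.

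For $d=2$, the choice of $e^*$ forces every $c_l\le1$. If $n$ rivals have $c_l=1$, then $h-\sigma=1-0.7^n-0.2n$. This equals $0.1$, $0.11$ and $0.057$ for $n=1,2,3$, and it is negative for $n\ge4$. It is therefore below $g=1/6$, which proves (12).

It remains to offset this excess. Let $e'$ be the highest card whose owner differs from the owner of the overall highest card. Because $\sigma>0$ and $d\ge2$, at least two rivals own cards above $e^*$. So $e'$ lies above $e^*$.

All cards above $e'$ belong to one rival, who can cover at most $d-1$ piles. Hence $a(e')=0$. On the other hand, $r(e')\ge g^2$, because $e'$ is second in pile $0$ whenever it and the overall highest card both land there. Every top segment containing $e^*$ also contains $e'$, whose surplus offsets (12). ∎
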